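# Retraining Uncertainty-Penalized Optimization on Its Own Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty penalization prescribes the decision that minimizes the predicted cost plus $\lambda_n$ standard errors. We ask what happens when this method is deployed and refitted on the data it generates. With finitely many decisions, it can ignore a better decision forever. We show that with continuous decisions and linear predictive models it explores by itself. If $\sum_n 1/(n\lambda_n^2)=\infty$, it becomes optimal unless its estimate converges to a point at which the unpenalized method is also degenerate. The condition is sharp, and the usual choice $\lambda_n\asymp\sqrt{\ln n}$ narrowly satisfies it. For mixtures of two treatments, the outcome depends on the number of covariates. With eight or more, the method almost surely has $O(\ln^2N)$ cumulative regret. With three or fewer, it can abandon a treatment with probability close to one.

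## 1 Introduction

We consider a decision maker who fits a model to observational data, acts on it, records the outcome, and fits again. The problem has the following components:

- Decision: $z\in\mathcal Z$, where $\mathcal Z\subset\mathbb R^p$ is compact and convex.
- Auxiliary covariates: $x\in\mathcal X$, drawn independently in each round from a distribution $P$.
- Outcome: $Y(z)\in\mathbb R^q$, observed only for the chosen decision.
- Cost: $f(x,z)+\mathbf 1^TY(z)$, where $f$ is known and is convex and continuous in $z$.

For a single decision, Bertsimas and McCord [1] proposed adding a multiple of the standard error to the predicted cost. Their regret bound is small when the historical data are informative about the optimal decision. They distinguish the method from upper confidence bound algorithms on the ground that it only exploits. Once such a method is deployed, however, its decisions become its training data. If the historical data say little about the optimal decision, does the method ever find it?

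One expects not, since unfamiliar decisions are penalized and therefore stay unfamiliar. A rough calculation suggests that continuous decisions behave differently. After $n$ observations near a customary decision, a step of length $\zeta$ raises the penalty from about $\lambda_n\sqrt{1/n}$ to about $\lambda_n\sqrt{1/n+\zeta^2}$. The predicted gain is linear in $\zeta$, so the best step has order $1/(\lambda_n\sqrt n)$. It yields information of order $1/(n\lambda_n^2)$, and these amounts need not be summable. This paper makes the calculation rigorous and studies when the information suffices.

### 1.1 Notation

Norms are Euclidean for vectors and spectral for matrices, and $\|v\|_A^2=v^TAv$. We write $t_+=\max(t,0)$. The first $n_0$ observations are the historical data, which we treat as fixed. The $\sigma$-field generated by the first $n$ observations is $\mathcal F_n$. All functions of $x$, including selections of minimizers, are measurable. In statements that hold almost surely, the constants in $O(\cdot)$ may be random.

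### 1.2 Related Work

Guarantees for uncertainty penalization, now usually called pessimism, are stated in terms of how well the data cover the optimal decision [1, 2, 3]. Sentenac et al. [4] and Chandak et al. [5] are closest to our setting. They continue from offline data into an online phase, in multi-armed and finite-action linear bandits respectively. The bound for the pessimistic action in [5] is proportional to the historical standard error of the optimal action and does not vanish with time. Both papers obtain sublinear regret by adding optimistic rounds. Banihashem et al. [6] prove learning failures for myopic agents with finitely many actions, including pessimistic agents. Battigalli et al. [7] show that ambiguity aversion can suppress experimentation. We obtain vanishing regret without optimistic rounds, randomization, or any coverage condition beyond the existence of the least squares estimate.

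More is known about the unpenalized, or greedy, method. It can fail to learn [8, 9], but it succeeds when covariates are sufficiently diverse [10, 11]. Slivkins et al. [12] characterize its success for finite model classes. The arguments in [10, 11] use the fact that an action is chosen when its predicted cost is lowest, which a penalty destroys. Our results extend consistency to penalties large enough to be valid confidence bounds.

We borrow several ideas. That a risk-averse agent accepts a small amount of any favorable gamble goes back to Arrow [13]. Our potential argument is related to the determinant argument of Lai and Wei [14]. The Bayesian embedding of least squares is due to Sternby [15] and was developed for adaptive control by Kumar [16]. The trace criterion for transience in the proof of Theorem 4 follows Peres, Popov and Sousi [17].

### 1.3 Contributions

We prove a deterministic bound on the total distortion that the penalty can cause (Theorem 1) and deduce a general consistency theorem (Theorem 2). We show that its condition on $\lambda_n$ is necessary, in every decision dimension (Theorem 3). We then study two treatments, where consistency can fail only if the estimates converge to a tie. The tie attracts the estimates when there are few covariates and is almost surely avoided when there are many (Theorem 4).

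## 2 Approach

We use the linear predictive models of [1, Appendix B], allowing vector outcomes and interactions between covariates and decisions.

**Assumption 1 (Linear model).** The outcome is $Y(z)=\Phi(x,z)^T\beta+\varepsilon$, with $\beta\in\mathbb R^k$ unknown and independent noise $\varepsilon\sim\mathcal N(0,I_q)$. The known matrix $\Phi(x,z)\in\mathbb R^{k\times q}$ is affine in $z$. With $\phi=\Phi\mathbf 1$, we have $\|\Phi\|\le M$ and $\|\phi\|\ge m>0$ everywhere.

The lower bound on $\|\phi\|$ holds, for example, when the cost model has an intercept. Under a parameter $\theta$, the expected cost is
$$\mu_\theta(x,z)=f(x,z)+\phi(x,z)^T\theta .$$
Let $A_n=\sum_{i\le n}\Phi(X_i,Z_i)\Phi(X_i,Z_i)^T$. We assume that $A_{n_0}$ is invertible and put $\Sigma_n=A_n^{-1}$. Let $\hat\beta_n$ be the least squares estimate, and let $V_n(x,z)=\phi(x,z)^T\Sigma_n\phi(x,z)$. The method chooses $Z_{n+1}=z_n(X_{n+1})$, where
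$$z_n(x)\in\arg\min_{z\in\mathcal Z}\ \mu_{\hat\beta_n}(x,z)+\lambda_n\sqrt{V_n(x,z)}.\tag{1}$$
As in [1], no bias penalty is used with least squares. The true and predicted regrets are
$$r_n(x)=\mu_\beta(x,z_n(x))-\min_z\mu_\beta(x,z),\qquad \hat r_n(x)=\mu_{\hat\beta_n}(x,z_n(x))-\min_z\mu_{\hat\beta_n}(x,z).$$

All probabilities are computed with $\beta$ drawn from $\mathcal N(\hat\beta_{n_0},\Sigma_{n_0})$. The method does not use this distribution. By Fubini's theorem, an almost sure statement holds with probability one for Lebesgue-almost every fixed $\beta$. An event of positive probability has positive probability for a set of $\beta$ of positive measure.

### 2.1 The Penalty Parameter

**Assumption 2 (Penalty).** The sequence $(\lambda_n)_{n\ge1}$ is deterministic, positive, nondecreasing, and $O(n^{1/4})$.

Assumptions 1 and 2 are in force throughout. The decisive condition will be
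$$\sum_n\frac1{n\lambda_n^2}=\infty.\tag{2}$$
The theory in [1] suggests $\lambda_n\asymp\sqrt{\ln n}$. With a large constant, this choice makes the objective in (1) an upper bound on the true cost for all $n,x,z$, with high probability. It satisfies (2), whereas $\lambda_n=(\ln n)^{1/2+\epsilon}$ fails (2) for every $\epsilon>0$.

## 3 Theory

Our first result limits how long the penalty can keep the method away from decisions that look better. Let $D=\sup_{x,z,z'}\|\phi(x,z)-\phi(x,z')\|$ and $\kappa=qM^2/m^2$. Proofs are in Appendix A.

**Theorem 1.** *For every sequence of covariates and outcomes,*
$$\sum_{n\ge n_0}\frac{\hat r_n(X_{n+1})^2}{(n+1)\lambda_n^2}\le\kappa D^2\operatorname{tr}\Sigma_{n_0}.$$

The reason is that, by convexity, the penalized decision is the greedy decision for a shifted parameter. The next observation reduces the uncertainty in the direction of that shift.

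To pass from predicted regret to true regret, we need greedy decisions to identify the model. Call $\theta$ *informative* if $\mu_\theta(x,\cdot)$ has a unique minimizer $z_\theta(x)$ for $P$-almost every $x$ and
$$\int\Phi(x,z_\theta(x))\Phi(x,z_\theta(x))^T\,dP(x)\succ0.$$
This definition does not involve the penalty. We say that the method *learns* if $\|\Sigma_n\|=O(1/n)$.

**Theorem 2.** *Suppose (2) holds. Almost surely, $\hat\beta_n$ converges, and if its limit is informative then the method learns. When it learns, almost surely $\hat\beta_n\to\beta$ and*
$$\sup_x r_n(x)=O\!\left(\frac{\lambda_n+\sqrt{\ln n}}{\sqrt n}\right).$$

Up to logarithms, for $\lambda_n\asymp\sqrt{\ln n}$ this is the rate obtained from a randomized experiment of size $n$.

## 4 Results

We now analyze two models. In the first, every parameter is informative. In the second, the parameters that are not informative form a subspace.

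### 4.1 Purchasing at Fluctuating Prices

A firm buys quantities $z\in\mathcal Z$ of $p$ inputs, where $\mathcal Z$ has nonempty interior. The covariates are $x=(u,\xi)$. The vector $u$ is bounded, has first coordinate 1, and satisfies $\mathbb E uu^T\succ0$. The observed price fluctuation $\xi\sim\mathcal N(0,I_p)$ is independent of $u$. We take
$$Y(z)=u^T\beta_u+z^T\beta_z+\varepsilon,\qquad f(x,z)=\xi^Tz.$$

Fix an interior point $z_0$ and $\epsilon\in(0,1]$ such that $z_0\pm\epsilon e_j\in\mathcal Z$ for each coordinate vector $e_j$. Call the historical data *concentrated* if:

- $2p$ observations share one covariate vector and use the decisions $z_0\pm\epsilon e_j$, and all others use $z_0$;
- $\sum_{i\le n_0}u_iu_i^T\succeq\frac{n_0}2\mathbb E uu^T$ and $\|\hat\beta_{z,n_0}\|\le1$.

**Theorem 3.** *In this model, the method learns almost surely from every historical data set if and only if (2) holds.*

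*Moreover, for each $\delta>0$ there is a constant $C$, not depending on $(\lambda_n)$, with the following property. Suppose the historical data are concentrated, $n_0\ge C$, and $\lambda_n^2\ge C\ln n$ for all $n\ge n_0$. Then, with probability at least $1-\delta$,*
$$\|Z_{n+1}-z_0\|\le n_0^{-1/2}\quad\text{for all }n\ge n_0\text{ such that }\sum_{i=n_0}^n\frac1{i\lambda_i^2}\le\frac1C.$$

The partial sums in (2) therefore set the time scale, and learning can be very slow. For $\lambda_n^2=K\ln n$ with $K\ge C$, the decisions barely move for about $n_0^{\exp(K/C)}$ rounds.

### 4.2 Dosing with Two Treatments

A patient has covariates $x$, uniform on the unit sphere of $\mathbb R^d$. The patient receives a fraction $z\in[0,1]$ of treatment 1 and a fraction $1-z$ of treatment 0. We observe
$$Y^0=(1-z)\,x^T\beta^0+\varepsilon^0,\qquad Y^1=z\,x^T\beta^1+\varepsilon^1,$$
and the cost is $Y^0+Y^1$. Restricting $z$ to $\{0,1\}$ gives the usual two-armed linear contextual bandit. The matrix $A_n$ has diagonal blocks
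$$A_n^0=\sum_{i\le n}(1-Z_i)^2X_iX_i^T,\qquad A_n^1=\sum_{i\le n}Z_i^2X_iX_i^T.$$
Write $\gamma=\beta^1-\beta^0$ and $\hat\gamma_n=\hat\beta_n^1-\hat\beta_n^0$.

A parameter is informative exactly when its two blocks differ, because each treatment is then preferred on a hemisphere. The true blocks differ almost surely. Their estimates might still converge to a tie, since exploration slows as a tie is approached.

Call the historical data *$\epsilon$-inconclusive* if
$$n_0\ge1/\epsilon,\qquad A^1_{n_0}=I,\qquad A^0_{n_0}=\tfrac{n_0-d}{d}I,\qquad\|\hat\gamma_{n_0}\|\le\epsilon.$$
This describes a long record for treatment 0 and a small pilot of treatment 1 that found little difference.

**Theorem 4.**

*(a) Suppose $d\ge8$ and (2) holds. From every historical data set, the method almost surely learns, and*
$$\int r_n\,dP=O\!\left(\frac{\lambda_n^2+\ln n}{n}\right).$$
*In particular, if $\lambda_n^2=O(\ln n)$, then $\sum_{n=n_0}^N\int r_n\,dP=O(\ln^2N)$ almost surely.*

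*(b) Suppose $d\le3$. For every penalty sequence and every $\delta>0$, there is an $\epsilon>0$ such that, from $\epsilon$-inconclusive data, $\sum_{n>n_0}Z_n^2\le1$ with probability at least $1-\delta$. On this event the cumulative regret almost surely grows linearly.*

Near a tie, $\hat\gamma_n$ moves by random steps proportional to its own length. Radial steps tend to decrease $\ln\|\hat\gamma_n\|$, and tangential steps tend to increase it. For isotropic $A_n^1$, the radial share of the variance is $3/(d+2)$, and the two effects balance at $d=4$. Part (a) must also handle arbitrarily ill-conditioned $A_n^1$, and this is where we use $d\ge8$.

The next example shows that part (a) depends on the decision being continuous.

**Example 1.** Restrict (1) to $z\in\{0,1\}$. For any $d$ and any $\epsilon$-inconclusive data with $n_0\ge5d$, the probability that treatment 1 is ever used again is at most
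$$\frac4{\lambda_{n_0}^2}\left(\epsilon^2+\frac{d^2}{n_0-d}\right).$$

## 5 Conclusions

With continuous decisions, uncertainty penalization generates its own coverage. Condition (2) is the exact limit on how cautious the method can be, and the standard calibration lies just inside it.

We have assumed a correctly specified Gaussian linear model. Our positive results hold for almost every parameter, and their constants are random, so they are not bounds on expected regret. We do not settle the two-treatment problem for $4\le d\le7$. We conjecture that the conclusion of Theorem 4(a) holds for all $d\ge5$.

## References

[1] D. Bertsimas and C. McCord. Optimization over continuous and multi-dimensional decisions with observational data. NeurIPS, 2018. arXiv:1807.04183.

[2] Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.

[3] G. Li, C. Ma and N. Srebro. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. NeurIPS, 2022.

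[4] F. Sentenac, I. Lee and C. Szepesvári. Balancing optimism and pessimism in offline-to-online learning. Preprint, 2025.

[5] K. Chandak, T. Kitamura and X. Tan. Offline-to-online learning in linear bandits. arXiv:2606.04305, 2026.

[6] K. Banihashem, M. Hajiaghayi, S. Shin and A. Slivkins. Bandit social learning under myopic behavior. NeurIPS, 2023.

[7] P. Battigalli, A. Francetich, G. Lanzani and M. Marinacci. Learning and self-confirming long-run biases. *Journal of Economic Theory*, 2019.

[8] T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 1982.

[9] N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 2018.

[10] H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

[11] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.

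[12] A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

[13] K. J. Arrow. *Aspects of the Theory of Risk-Bearing*. 1965.

[14] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

[15] J. Sternby. On consistency for the method of least squares using martingale theory. *IEEE Transactions on Automatic Control*, 1977.

[16] P. R. Kumar. Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Transactions on Automatic Control*, 1990.

[17] Y. Peres, S. Popov and P. Sousi. On recurrence and transience of self-interacting random walks. *Bulletin of the Brazilian Mathematical Society*, 2013.

## A Proofs

Each decision is a function of observed quantities, so Gaussian conjugacy gives $\beta\mid\mathcal F_n\sim\mathcal N(\hat\beta_n,\Sigma_n)$. Thus $\hat\beta_n$ is a martingale bounded in $L^2$, with an almost sure limit $\hat\beta_\infty$. Given $\mathcal F_n$ and $X_{n+1}$, its increment has distribution $\mathcal N(0,\Sigma_n-\Sigma_{n+1})$. Since $\|\hat\beta_n-\beta\|_{A_n}^2\sim\chi_k^2$, the Borel–Cantelli lemma gives
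$$\|\hat\beta_n-\beta\|_{A_n}=O(\sqrt{\ln n})\quad\text{almost surely}.\tag{3}$$

**Lemma 1.** *Let $s_n(x)=\lambda_n\Sigma_n\phi/\sqrt{V_n}$, with $\phi$ and $V_n$ evaluated at $(x,z_n(x))$. Then $\|s_n(x)\|\le\lambda_n\|\Sigma_n\|^{1/2}$, and $z_n(x)$ minimizes $\mu_{\hat\beta_n+s_n(x)}(x,\cdot)$ over $\mathcal Z$. Consequently, for every $\theta$,*
$$\mu_\theta(x,z_n(x))-\min_z\mu_\theta(x,z)\le D\,\|\hat\beta_n+s_n(x)-\theta\|.\tag{4}$$

*Proof.* The norm bound follows from $\|\Sigma_n\phi\|^2\le\|\Sigma_n\|V_n$. Fix $z\in\mathcal Z$ and suppress $x$. Compare the objective in (1) at $z_n$ and at $z_n+t(z-z_n)$. Since $\mu_{\hat\beta_n}$ is convex, $\phi$ is affine and $V_n>0$,
$$0\le t\left[\mu_{\hat\beta_n}(z)-\mu_{\hat\beta_n}(z_n)+s_n^T(\phi(z)-\phi(z_n))\right]+o(t)$$
as $t\downarrow0$. The bracket is therefore nonnegative, which is the claimed optimality. Replacing $\hat\beta_n+s_n$ by $\theta$ changes the bracket by at most the right side of (4). ∎

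**Proof of Theorem 1.** Evaluate $\Phi$, $\phi$, $V_n$ and $s_n$ at observation $n+1$. We have $\Phi\Phi^T\succeq\phi\phi^T/q$, so the Sherman–Morrison formula gives
$$\Sigma_{n+1}\preceq\Sigma_n-\frac{\Sigma_n\phi\phi^T\Sigma_n}{q+V_n}=\Sigma_n-\frac{V_n}{q+V_n}\cdot\frac{s_ns_n^T}{\lambda_n^2}.$$
From $\|A_n\|\le nM^2$ we get $V_n\ge q/(\kappa n)$. As $\kappa\ge1$, it follows that $V_n/(q+V_n)\ge1/(\kappa(n+1))$. Taking traces and summing,
$$\sum_{n\ge n_0}\frac{\|s_n(X_{n+1})\|^2}{(n+1)\lambda_n^2}\le\kappa\operatorname{tr}\Sigma_{n_0}.\tag{5}$$
Now apply (4) with $\theta=\hat\beta_n$. ∎

**Proof of Theorem 2.** Define
$$\omega_n^2=\int\|s_n\|^2dP,\qquad B_n=\int\Phi(x,z_n(x))\Phi(x,z_n(x))^TdP(x).$$
Taking expectations in (5) shows that $\sum_n\omega_n^2/(n\lambda_n^2)<\infty$ almost surely. Azuma's inequality, applied to each entry, and the Borel–Cantelli lemma give
$$A_N=\sum_{n=n_0}^{N-1}B_n+O(N^{2/3})\quad\text{almost surely}.\tag{6}$$
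Fix a sample path with these two properties on which $\theta=\hat\beta_\infty$ is informative.

There is an $\eta>0$ such that every policy whose $P$-average regret under $\theta$ is at most $\eta$ satisfies $\int\Phi\Phi^TdP\succeq\eta I$. To see this, suppose there were a counterexample for each $\eta=1/j$. Along a subsequence, their regrets tend to zero for almost every $x$. By compactness, continuity and uniqueness, the policies converge to $z_\theta$ almost everywhere. Dominated convergence then contradicts informativeness.

Call $n\ge n_0$ *good* if $B_n\succeq\eta I$. By (4), the average regret of $z_n$ under $\theta$ is at most $D(\|\hat\beta_n-\theta\|+\omega_n)$. Hence there is an $\eta'>0$ such that every large $n$ with $\omega_n\le\eta'$ is good. The series (2) therefore converges over the indices that are not good, and so it diverges over the good ones. In particular, $\sum_{n\text{ good}}1/n=\infty$.

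Let $G(N)$ count the good indices below $N$. The last divergence implies that $G(N)\ge N^{3/4}$ infinitely often. For all large $N$, this inequality and (6) imply $A_N\succeq\frac\eta2N^{3/4}I$. Lemma 1 and Assumption 2 then give $\omega_N=O(N^{-1/8})$, so $N$ is good and
$$G(N+1)=G(N)+1\ge(N+1)^{3/4}.$$
By induction, all large indices are good. By (6), the method learns.

When the method learns, (3) and Lemma 1 give $\hat\beta_n\to\beta$ and
$$\epsilon_n:=\sup_x\|\hat\beta_n+s_n(x)-\beta\|=O\!\left((\lambda_n+\sqrt{\ln n})/\sqrt n\right).\tag{7}$$
The regret bound follows from (4). ∎

**Lemma 2.** *If $h>0$, $J\succ0$, $\lambda>0$ and $g^TJg<\lambda^2$, the unique minimizer of $g^T\zeta+\lambda\sqrt{h+\zeta^TJ^{-1}\zeta}$ is*
$$\zeta=-\frac{\sqrt h\,Jg}{\sqrt{\lambda^2-g^TJg}}.$$

*Proof.* The function is strictly convex, and its gradient vanishes at this point. ∎

**Proof of Theorem 3.** We first show that every $\theta$ is informative. The minimizer $z_\theta$ of $(\theta_z+\xi)^Tz$ is unique for almost every $\xi$, because the support function of $\mathcal Z$ is differentiable almost everywhere. It is also independent of $u$. For $a\ne0$, the variable $a^Tz_\theta$ is not almost surely constant: it is near $\min_{\mathcal Z}a^Tz$ when $\theta_z+\xi$ is near $a$, and near $\max_{\mathcal Z}a^Tz$ when $\theta_z+\xi$ is near $-a$. By independence, an almost sure relation $a_u^Tu+a^Tz_\theta=0$ forces $a=0$, and then $a_u=0$. Theorem 2 now shows that (2) is sufficient.

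We next prove the quantitative statement. Put
$$U_n=\sum_{i\le n}u_iu_i^T,\qquad\Gamma_n=\Big(\sum_{i\le n}Z_iu_i^T\Big)U_n^{-1},\qquad J_n=\sum_{i\le n}(Z_i-\Gamma_nu_i)(Z_i-\Gamma_nu_i)^T.$$
By block inversion, the block of $\Sigma_n$ belonging to $\beta_z$ is $J_n^{-1}$, and
$$V_n=h+\zeta^TJ_n^{-1}\zeta,\qquad\text{where }h=u^TU_n^{-1}u,\quad\zeta=z-\Gamma_nu.$$
Let $h_n$ and $\zeta_n$ be these quantities at observation $n+1$. The least squares recursions are
$$J_{n+1}=J_n+\frac{\zeta_n\zeta_n^T}{1+h_n},\qquad\Gamma_{n+1}=\Gamma_n+\zeta_nu_{n+1}^TU_{n+1}^{-1}.\tag{8}$$
For concentrated data, $J_{n_0}=2\epsilon^2I$ and $\Gamma_{n_0}u=z_0$ for every covariate $u$.

Let $\mathcal I$ be the set of $n\ge n_0$ whose partial sum in the statement is at most $1/C$. Below, $K_1,\dots,K_4$ depend only on $\delta$, $\epsilon$ and the model. For large $n_0$, the following events hold together with probability at least $1-\delta$:

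1. $U_n\succeq nI/K_1$ for all $n\ge n_0$, by the condition on $U_{n_0}$ and the strong law.
2. $\sup_n\|\hat\beta_{z,n}\|\le K_1$, by Doob's inequality and $\operatorname{tr}J_{n_0}^{-1}=p/(2\epsilon^2)$.
3. $\|\xi_{n+1}\|^2\le K_1\ln n$ for all $n\ge n_0$, by a union bound.
4. $\sum_{n\in\mathcal I}(1+\|\xi_{n+1}\|^2)/(n\lambda_n^2)\le K_1/C$, by Markov's inequality.

On these events, we show by induction over $n\in\mathcal I$ that $J_n\preceq3I$ and $\sup_u\|\Gamma_nu-z_0\|\le\frac12n_0^{-1/2}$. Assume this up to time $n$, and let $g=\hat\beta_{z,n}+\xi_{n+1}$. For large $C$ we have $g^TJ_ng\le\lambda_n^2/2$. The unconstrained minimizer in Lemma 2 therefore satisfies
$$\|\zeta\|^2\le K_2\frac{1+\|\xi_{n+1}\|^2}{n\lambda_n^2}\le\frac{K_3}{Cn}.$$
For large $C$, the corresponding decision lies within $n_0^{-1/2}$ of $z_0$. It is feasible, so it equals $Z_{n+1}$. Summing (8) gives
$$J_{n+1}\preceq(2+K_1K_2/C)I,\qquad\sup_u\|\Gamma_{n+1}u-z_0\|\le K_4/\sqrt{Cn_0}.$$
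For large $C$, this closes the induction.

Finally, suppose (2) fails. By monotonicity, for large $n$,
$$\frac{\ln n}{3\lambda_n^2}\le\sum_{\sqrt n\le i\le n}\frac1{i\lambda_i^2}\longrightarrow0.$$
For large $n_0$, the hypotheses above hold and $\mathcal I$ contains every $n\ge n_0$. With probability at least $1-\delta$, we then have $J_n^{-1}\succeq I/3$ forever, so the method does not learn. ∎

We need two more lemmas for Theorem 4.

**Lemma 3.** *Let $|\alpha|\le1/4$, $v\ne0$, and $G\sim\mathcal N(0,S)$ with $\operatorname{tr}S\le\|v\|^2$. Then, with an absolute implied constant,*
$$\frac{\mathbb E\|v+G\|^\alpha}{\|v\|^\alpha}=1+\frac\alpha2\left(\frac{\operatorname{tr}S}{\|v\|^2}-(2-\alpha)\frac{v^TSv}{\|v\|^4}\right)+O\!\left(\frac{(\operatorname{tr}S)^{3/2}}{\|v\|^3}\right).$$

*Proof.* Scale so that $\|v\|=1$. Let
$$R(y)=\|v+y\|^\alpha-1-\alpha v^Ty-\tfrac\alpha2\left(\|y\|^2-(2-\alpha)(v^Ty)^2\right).$$
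If $\|v+y\|\ge1/2$, then $R(y)=O(\|y\|^3)$. This follows from Taylor's theorem for $\|y\|\le1/2$, and by bounding each term otherwise. If $\|v+y\|<1/2$, then $v^Ty\in[-3/2,-1/2]$ and $R(y)=O(|1+v^Ty|^{-1/4})$. On that interval, the density of $v^TG$ is $O((\operatorname{tr}S)^{3/2})$. Hence $\mathbb E|R(G)|=O((\operatorname{tr}S)^{3/2})$. ∎

**Lemma 4.** *Let $X$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge8$, and let $\Sigma\succ0$. There is a $\rho<1/2$ such that, for all $c\ge0$ and $b\in\mathbb R^d$, the matrix*
$$H=\mathbb E\left[\frac{(c+b^TX)_+^2}{(X^T\Sigma X)^2}XX^T\right]$$
*satisfies $\|H\|\le\rho\operatorname{tr}H$.*

*Proof.* Let $W(x)=(x^T\Sigma x)^{-2}$. Fix unit vectors $a,b$ and $j\in\{0,1,2\}$, and put $F(x)=|b^Tx|^jW(x)$. A centered Gaussian pair $(U,T)$ with correlation $r$ satisfies
$$\mathbb E[U^2|T|^j]=\operatorname{Var}(U)(1+jr^2)\,\mathbb E|T|^j.$$
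We also have
$$W(x)=\frac14\int_0^\infty t\,e^{-tx^T\Sigma x/2}\,dt.$$
Weighting a standard Gaussian vector $G$ by $e^{-tG^T\Sigma G/2}$ gives, after normalization, a Gaussian vector with covariance $(I+t\Sigma)^{-1}\prec I$. Applying the first identity for each $t>0$ and integrating,
$$\mathbb E[(a^TG)^2F(G)]<(1+j)\,\mathbb EF(G).$$
The function $F$ is homogeneous of degree $j-4$, and $\mathbb E\|G\|^{j-2}=(d+j-4)\mathbb E\|G\|^{j-4}<\infty$. In polar coordinates, the inequality becomes
$$\frac{\mathbb E[(a^TX)^2F(X)]}{\mathbb EF(X)}<\frac{1+j}{d+j-4}.$$
Let $\rho_j$ be the maximum of the left side over unit $a,b$. By compactness, $\rho_0<1/4$, $\rho_1<2/5$ and $\rho_2<1/2$. Put $\rho=\max(2\rho_0,\rho_1,\rho_2)$.

Now let $b$ be arbitrary and set $T=|b^TX|$. Pairing $X$ with $-X$ gives
$$\begin{aligned}
2a^THa&=\mathbb E\left[(a^TX)^2W(X)\left((c+T)^2+(c-T)_+^2\right)\right]\\
&\le\mathbb E\left[(a^TX)^2W(X)(2c^2+2cT+T^2)\right]\\
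&\le\rho\,\mathbb E\left[W(X)(c+T)^2\right]\le2\rho\operatorname{tr}H.\qquad∎
\end{aligned}$$

In the two-treatment model, write $\Sigma_n^j=(A_n^j)^{-1}$, $v_j=x^T\Sigma_n^jx$, $g=x^T\hat\gamma_n$ and $t_n=d/(n\lambda_n^2)$. Complete the square in $V_n=(1-z)^2v_0+z^2v_1$ and apply Lemma 2. When $g^2<\lambda_n^2(v_0+v_1)$, the decision $z_n(x)$ is the projection onto $[0,1]$ of
$$\frac1{v_0+v_1}\left(v_0-\frac{g\sqrt{v_0v_1}}{\sqrt{\lambda_n^2(v_0+v_1)-g^2}}\right).\tag{9}$$
Given $\mathcal F_n$ and $X_{n+1}=x$, the increments of $\hat\beta_n^0$ and $\hat\beta_n^1$ are independent centered Gaussian vectors. Their covariances are
$$S_n^0(x)=\frac{(1-z)^2\Sigma_n^0xx^T\Sigma_n^0}{1+(1-z)^2v_0},\qquad S_n^1(x)=\frac{z^2\Sigma_n^1xx^T\Sigma_n^1}{1+z^2v_1},\qquad z=z_n(x).\tag{10}$$

**Proof of Theorem 4(a).**

*Step 1: one treatment is always learned.* For unit vectors $a,a'$,
$$a^TA_n^0a+a'^TA_n^1a'\ge\frac12\sum_{i\le n}\min\{(a^TX_i)^2,(a'^TX_i)^2\}.$$
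By the uniform law of large numbers, the right side tends to infinity uniformly in $a,a'$. Since both matrices are nondecreasing, $\Sigma_n^j\to0$ for at least one $j$. Martingale convergence of the first two conditional moments gives
$$\mathbb E\left[\|\beta^j-\hat\beta_\infty^j\|^2\mid\mathcal F_\infty\right]=\lim_n\operatorname{tr}\Sigma_n^j,$$
so $\hat\beta_\infty^j=\beta^j$ for that $j$. By Theorem 2, failure to learn implies $\hat\beta_\infty^0=\hat\beta_\infty^1$. By symmetry between the treatments, it suffices to show that the event
$$\mathcal B=\{\hat\beta_\infty^1=\beta^0\}$$
has probability zero.

*Step 2: on $\mathcal B$, treatment 1 receives finite information.* Let $\mathcal G_n=\mathcal F_n\vee\sigma(\beta^0)$ and $\Delta_n=\hat\beta_n^1-\beta^0$. The posterior is a product over the two blocks. Hence $\beta^1\mid\mathcal G_n\sim\mathcal N(\hat\beta_n^1,\Sigma_n^1)$, and given $\mathcal G_n$ and $X_{n+1}=x$, the increment of $\Delta_n$ is $\mathcal N(0,S_n^1(x))$.

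Since $\hat\beta^1_\infty=\mathbb E[\beta^1\mid\mathcal G_\infty]$, Jensen's inequality gives
$$\|\Delta_n\|_{A_n^1}^2\,\mathbb P(\mathcal B\mid\mathcal G_n)\le\mathbb E\left[\|\hat\beta_\infty^1-\hat\beta_n^1\|_{A_n^1}^2\mid\mathcal G_n\right]\le d.$$
By Lévy's zero–one law, $\|\Delta_n\|_{A_n^1}$ is almost surely bounded on $\mathcal B$. Now consider
$$\pi_n=\det(A_n^1)^{1/2}\exp\left(-\tfrac12\|\Delta_n\|_{A_n^1}^2\right).$$
Up to a constant, this is the posterior density of $\beta^1$ at the point $\beta^0$. By Bayes' rule, $\pi_{n+1}/\pi_n$ is the density of $Y_{n+1}^1$ under $\beta^1=\beta^0$ divided by its predictive density. This ratio has conditional mean one, so $\pi_n$ is a nonnegative $\mathcal G_n$-martingale and is almost surely bounded.

Thus $\det A_n^1$ is bounded on $\mathcal B$. Because $A_n^1\succeq A_{n_0}^1\succ0$, the matrices $A_n^1$ are bounded too. Almost surely on $\mathcal B$, we conclude that
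$$\Sigma_n^1\to\Sigma\succ0,\qquad Z_n\to0,\qquad\tfrac dnA_n^0\to I,\qquad\hat\gamma_n=\Delta_n+O\big(\sqrt{\ln n/n}\big)\to0.\tag{11}$$
The last statement uses (3). The limit $\Sigma$ is random.

*Step 3: the increments are spread over many directions.* Put $c_n=d/n$ and $b_n=-\sqrt{t_n}\,\hat\gamma_n$. On $\mathcal B$, (9) and (11) give, uniformly in $x$,
$$z_n(x)\,x^T\Sigma x=(c_n+b_n^Tx)_++o(1)\,(c_n+|b_n^Tx|).\tag{12}$$
Let $H_n$ be the matrix of Lemma 4 for $(\Sigma,c_n,b_n)$. Pairing $x$ with $-x$ shows that
$$\operatorname{tr}H_n\ge\frac12\int\frac{(c_n+|b_n^Tx|)^2}{(x^T\Sigma x)^2}\,dP(x).$$
It follows from (10) and (12) that
$$\bar S_n:=\int S_n^1\,dP=\Sigma H_n\Sigma+o(\operatorname{tr}H_n).$$
Choose an invertible rational matrix $Q$ with $Q\Sigma$ sufficiently close to $I$, and a sufficiently small rational $\alpha\in(0,1/4]$. Lemma 4 then gives, for all large $n$,
$$(2+2\alpha)\,\|Q\bar S_nQ^T\|\le\operatorname{tr}(Q\bar S_nQ^T).\tag{13}$$

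*Step 4: the increments are small relative to $\Delta_n$.* Given $\mathcal F_n$, the density of $\beta^0$ is at most $\det(A_n^0)^{1/2}\le n^{d/2}$. Therefore
$$\mathbb P(\|\Delta_n\|\le n^{-3/4})=O(n^{-d/4}),$$
which is summable. Almost surely, $\|\Delta_n\|>n^{-3/4}$ for all large $n$. By (11) and (12), on $\mathcal B$,
$$\sup_x z_n(x)=O\!\left(\frac{\|\Delta_n\|}{\sqrt n}+\frac{\sqrt{\ln n}}n\right)=o(\|\Delta_n\|).\tag{14}$$

*Step 5: the tie is avoided.* Fix one of the countably many pairs $(Q,\alpha)$, and put $L_n=\|Q\Delta_n\|^{-\alpha}$. Let $\mathcal B_{Q,\alpha}$ be the part of $\mathcal B$ on which (13) holds for all large $n$. Apply Lemma 3 with exponent $-\alpha$, conditionally on $X_{n+1}$, and then average over $X_{n+1}$. On $\mathcal B_{Q,\alpha}$, (13) controls the main term and (14) controls the remainder. For all large $n$,
$$\mathbb E[L_{n+1}\mid\mathcal G_n]\le L_n\left[1-\left(\frac{\alpha^2}{4+4\alpha}-o(1)\right)\frac{\operatorname{tr}(Q\bar S_nQ^T)}{\|Q\Delta_n\|^2}\right]\le L_n.$$
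For integers $N$ and $K$, start $L_n$ at time $N$ on the event $\{L_N\le K\}$. Stop it at the first $n\ge N$ with $\mathbb E[L_{n+1}\mid\mathcal G_n]>L_n$. Each of these stopped processes is a nonnegative supermartingale and is almost surely bounded. On $\mathcal B_{Q,\alpha}$, one of them is started and never stopped, and yet $L_n\to\infty$. So $\mathcal B_{Q,\alpha}$ is null. By Step 3, $\mathcal B$ is null, and the method learns almost surely.

*Step 6: regret.* Almost surely $\gamma\ne0$. By Lemma 1 and (7), the decision $z_n(x)$ is optimal whenever $|x^T\gamma|>2\epsilon_n$. The remaining covariates have $P$-measure $O(\epsilon_n)$ and regret at most $2\epsilon_n$. Hence $\int r_n\,dP=O(\epsilon_n^2)$. ∎

**Proof of Theorem 4(b).** Here all constants are deterministic and depend only on $d$ and the penalty sequence. We first fix a small $\eta\in(0,1)$ and then take $\epsilon$ small, so that $n_0$ is large. Let $\tau$ be the first $n\ge n_0$ at which one of the following fails:
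$$\sum_{i=n_0+1}^nZ_i^2\le\eta,\qquad\|\hat\gamma_n\|\le\eta,\qquad\left\|\tfrac dnA_n^0-I\right\|\le\eta.\tag{15}$$
Let $R_n=(\|\hat\gamma_n\|^2+n^{-1/4})^{1/2}$. By Assumption 2, $\sqrt{t_n}R_n$ is at least a constant times $n^{-7/8}$. So $1/n\le\eta\sqrt{t_n}R_n$ once $n_0$ is large. For $n<\tau$, we have $\Sigma_n^1=I+O(\eta)$ and $v_0=(1+O(\eta))d/n$. Thus (9) and (10) give
$$\begin{aligned}
z_n(x)&=\sqrt{t_n}\left[(-x^T\hat\gamma_n)_++O(\eta R_n)\right],\\
S_n^0(x)+S_n^1(x)&=t_n\left[(-x^T\hat\gamma_n)_+^2\,xx^T+O(\eta R_n^2)\right].
\end{aligned}\tag{16}$$
For a unit vector $a$,
$$\int(a^Tx)_+^2\,dP=\frac1{2d},\qquad\int(a^Tx)_+^4\,dP=\frac3{2d(d+2)}.$$
Apply Lemma 3 with $\alpha=1/4$ to the vector $(\hat\gamma_n,n^{-1/8})\in\mathbb R^{d+1}$. Its norm is $R_n$, and its last coordinate only decreases with $n$. With $\sigma=\|\hat\gamma_n\|^2/R_n^2$, we obtain
$$\mathbb E[R_{n+1}^{1/4}\mid\mathcal F_n]\le R_n^{1/4}\left[1+\frac{t_n}{16d}\left(\sigma-\frac{21\sigma^2}{4(d+2)}+O(\eta)\right)\right].$$
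The remainder $O(t_n^{3/2})$ has been absorbed by taking $n_0$ large.

If $\sigma\ge0.99$ and $d\le3$, the expression in parentheses is at most $-0.03$ for small $\eta$. If $\sigma<0.99$, then $R_n\le10n^{-1/8}$. In both cases, for constants $c,C>0$ and all $n<\tau$,
$$\mathbb E[R_{n+1}^{1/4}\mid\mathcal F_n]\le(1-ct_n)R_n^{1/4}+Cn^{-33/32}.$$
It follows that
$$R_n^{1/4}+c\sum_{i=n_0}^{n-1}t_iR_i^{1/4}+C\sum_{i\ge n}i^{-33/32},$$
stopped at $\tau$, is a nonnegative supermartingale. Its initial value $a_0$ tends to zero with $\epsilon$. By the maximal inequality, it stays below $2a_0/\delta$ with probability at least $1-\delta/2$. By (16),
$$Z_{i+1}^2=O(t_iR_i^2)=O(t_iR_i^{1/4})\qquad\text{for }i<\tau.$$
So on this event, for small $\epsilon$, the first two conditions in (15) hold at every finite $n\le\tau$.

For those $n$, the Cauchy–Schwarz inequality gives $\sum_{i=n_0+1}^nZ_i\le\sqrt n$. Therefore
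$$\left\|\tfrac dnA_n^0-I\right\|\le\frac dn\left\|\sum_{i=n_0+1}^n\left(X_iX_i^T-\frac Id\right)\right\|+O(n^{-1/2}).$$
By the strong law, for large $n_0$ the right side is at most $\eta$ for all $n\ge n_0$, with probability at least $1-\delta/2$. Thus $\mathbb P(\tau=\infty)\ge1-\delta$.

On this event $Z_n\to0$. By the strong law, the average of the regrets $r_n(X_{n+1})$ then converges to $\int(-x^T\gamma)_+\,dP$, which is almost surely positive. ∎

**Proof of Example 1.** Until treatment 1 is used again, $v_1=1$, $v_0\le1/4$ and $\hat\gamma_n=\hat\beta_{n_0}^1-\hat\beta_n^0$. Its first use therefore requires $\|\hat\beta_{n_0}^1-\hat\beta_n^0\|\ge\lambda_{n_0}/2$. The martingale $\hat\beta_{n_0}^1-\hat\beta_n^0$ has second moment at most
$$\epsilon^2+\operatorname{tr}\Sigma_{n_0}^0=\epsilon^2+\frac{d^2}{n_0-d}.$$
Doob's maximal inequality gives the bound. ∎
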